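# A tight Θ(log log log m) gap for load bounds: planar transport systems with one order per mover, and the routing open shop

Claude

*Autonomous unpublished manuscript*

## Abstract

In a planar transport system, independent movers carry orders between dispensers and may visit them in any sequence. Korladinov et al. (2026) schedule such a system without preemption, leaving transit conflicts to a later phase. They assess their schedules with a lower bound based on shortest routes. This paper determines how accurate that bound can be once the load of every tile is added to it.

We consider $m$ movers and at most $m$ orders, each with at most $k$ drugs. The worst-case ratio of the optimal makespan to the strengthened bound is $\Theta(\log\log\log\min\{k,m\})$. A randomized algorithm attains this ratio in expected polynomial time when dispensers and routes realizing the bound are given. The matching instances use a line layout with one interface and one dispenser per drug. The worst-case cost of forbidding preemption has the same order.

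The results also apply to the routing open shop with $m$ machines. They improve its approximation ratio from $O(\log m)$ to a randomized $O(\log\log\log m)$. They also show that no better order is possible relative to its standard lower bound, even on a path.

## 1. Introduction

Planar transport systems remove the fixed station sequence of a traditional production line. A mover that finds a dispenser occupied can continue elsewhere and return later. This freedom reduces waiting, but each return costs travel time. The makespan depends on how well these two losses can be balanced.

Optimal schedules are out of reach for large instances, so schedules are judged against lower bounds. The usual bounds measure the work required from each resource separately. To interpret them, one needs to know how much of the makespan they can miss.

### 1.1. Motivation: Certifying Schedules in Personalized Production

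Korladinov et al. (2026) study the production of personalized drugs on such a system. Their lower bound (their Proposition 2) gives each order its shortest route and treats the movers as parallel machines. They report gaps of about 9% to 25% between this bound and their schedules.

The bound ignores competition for tiles, so it fails when all orders queue at one dispenser. The natural repair is to include the largest tile load. Without travel and with one mover per order, the problem is essentially an open shop, and the repaired bound is accurate up to a constant factor. We ask whether this remains true with travel.

It does not, although the error grows very slowly. Each additional tour can roughly square the fraction of work that remains blocked, and in the worst case no schedule does substantially better.

### 1.2. Contributions and Paper Outline

We call an instance a *wave* if it has no more orders than movers. Let $m$ be the number of movers and $k$ the largest number of drugs in an order. All results concern the scheduling model of Section 2, which ignores transit conflicts. Our contributions are as follows:

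- For a wave with given dispenser choices and routes, we construct a schedule within a factor $O(\log\log\log\min\{k,m\})$ of the resulting loads, in expected polynomial time (Proposition 1).
- We construct waves on a line whose optimum exceeds the repaired bound by a factor of the same order (Proposition 2).
- For the routing open shop, we obtain a randomized $O(\log\log\log m)$-approximation and a matching gap for the standard lower bound (Proposition 3).
- We show that forbidding preemption in a wave costs a factor $\Theta(\log\log\log\min\{k,m\})$ in the worst case (Proposition 4).
- For one interface, we extend the algorithm to any number of orders, losing a factor logarithmic in the spread of the order durations (Proposition 5).

Section 2 defines the problem and Section 3 reviews related work. Section 4 presents the algorithm and Section 5 the worst-case instances. Section 6 derives the consequences, and Section 7 concludes the paper.

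## 2. Problem Statement

### 2.1. Scheduling Model

We use the Scheduling problem of Korladinov et al. (2026, Section 6). Dispensers and interfaces have fixed positions on tiles, and the travel time between tiles is their $\ell_1$ distance.

An order $p$ begins with a cartridge operation of length $\eta$ at an interface. It then receives each of its drugs $g$ from a suitable dispenser, which takes $\Delta_p^g$ time units. The drugs may be dispensed in any sequence. The order ends with another cartridge operation at an interface.

One mover carries the order throughout and carries no other order in the meantime. Operations are not preempted, and a tile serves one operation at a time. Consecutive operations of a mover must be separated by at least the travel time between their tiles. Traveling or waiting movers do not occupy tiles. We denote the minimum makespan by $\mathrm{OPT}$. In a wave, we may assume that each order has its own mover.

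We put $\nu=\min\{k,m\}$. We write $\log^{(3)}x=\log_2\log_2\log_2x$ for $x\ge16$, and $\log^{(3)}x=1$ otherwise.

### 2.2. Load Bound

A *plan* for an order specifies its two interfaces, a dispenser for each drug, and a sequence of these dispensers. Its *duration* is its total travel and operation time.

**Definition 1 (Load bound).** Let $\pi$ contain one plan for each order. Let $B(\pi)$ be the larger of

1. the optimal makespan of the plan durations on $m$ identical parallel machines, and
2. the largest total operation time assigned to one tile, interfaces included.

The *load bound* is $\mathrm{LB}=\min_\pi B(\pi)$.

Every schedule determines a set of plans, so $\mathrm{LB}\le\mathrm{OPT}$. Omitting the second term gives the bound of Korladinov et al., which is therefore at most $\mathrm{LB}$. For a wave, the first term is simply the longest duration.

### 2.3. Routing Open Shop

In the routing open shop, $n$ jobs are located in a metric network. Each of $m$ machines leaves a common depot, performs one nonpreemptive operation on every job, and returns. Operations may have length zero, and operations sharing a job or a machine cannot overlap. Machines thus correspond to movers, and jobs to tiles. The *standard lower bound* is
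$$
\bar R=\max\Big\{\ell_{\max}+\mathrm{TSP},\ \max_j\,(d_j+2\tau_j)\Big\}.
$$
Here $\ell_{\max}$ is the largest machine load, $\mathrm{TSP}$ is the length of a shortest tour, $d_j$ is the total processing time of job $j$, and $\tau_j$ is its distance from the depot.

## 3. Related Work

The routing open shop was introduced by Averbakh et al. (2005, 2006), who gave an approximation ratio linear in $m$. Chernykh et al. (2013) obtained $O(\sqrt m)$, Yu et al. (2011) obtained $O(\log m\,(\log\log m)^{1+\varepsilon})$, and Kononov (2015) obtained $O(\log m)$. The last is the best earlier ratio known to us. Chernykh and Lgotina (2019) record the existence of a constant ratio as an open question. For unit processing times, van Bevern and Pyatkin (2016) show that two tours give a constant ratio and that optimal schedules may have to revisit vertices. We know of no earlier instances on which $\mathrm{OPT}/\bar R$ is unbounded.

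Unbounded gaps are known when the sequence of operations is prescribed. Feige and Scheideler (2002) proved one for job shops, and Mastrolilli and Svensson (2011) for flow shops. Recently, Ma et al. (2027) showed that the best deterministic polynomial-time ratio for flow shops is $\Theta(\log m)$ unless P = NP. From the first two papers we borrow the use of operations on widely separated time scales. Their waiting arguments do not apply directly here, since a mover can bypass a busy tile. To handle arbitrary returns, we use an entropy increment in the manner of Tao (2006).

Our algorithm uses random delays with the local lemma, following Leighton et al. (1994). Its last round adapts the treatment of power-of-two lengths by Shmoys et al. (1994). The doubly exponential decay of collisions under repeated attempts is familiar from parallel load balancing (Adler et al., 1998).

## 4. Scheduling Algorithm

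In this section, travel times may be arbitrary nonnegative symmetric numbers satisfying the triangle inequality.

**Proposition 1 (Upper bound).** *Given a wave and plans $\pi$, a schedule of makespan $O(B(\pi)\log^{(3)}\nu)$ can be computed in expected polynomial time. In particular, every wave satisfies $\mathrm{OPT}=O(\mathrm{LB}\cdot\log^{(3)}\nu)$.*

We use three known results.

**Fact 1 (Chernoff bound).** If $X$ is a sum of independent variables in $[0,b]$ and $\mathbb EX\le\mu$, then $\Pr(X\ge2\mu)\le e^{-\mu/(3b)}$.

**Fact 2 (Moser and Tardos, 2010).** Consider polynomially many efficiently testable events, determined by independent variables that can be sampled efficiently. Suppose each has probability at most $q$ and shares variables with at most $d$ events, itself included. If $eqd\le1$, an outcome avoiding all the events can be found in expected polynomial time.

**Fact 3 (Karp et al., 1987).** Suppose each of several items has a list of options, each a nonnegative vector with coordinate sum at most $c$. One can choose one option per item in polynomial time so that, in every coordinate, the sum exceeds its mean under uniform choices by at most $c$.

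Karp et al. round a fractional vector so that each row of a linear system increases by less than $c$. They require the positive entries of each column to sum to at most $c$, and the negative entries to at least $-c$. To obtain Fact 3, add for each item a row with entry $-c$ at its options. This forces at least one option to be chosen, and any others can be discarded.

### 4.1. Rounds and Timelines

Let $B=B(\pi)$. Merge the operations of each order that use the same tile. Call the starting interface of a mover its *home*, and close its route by returning home. The closed route has length at most $2B$.

Loading all cartridges takes at most $B$. Once dispensing is complete and the movers are home, traveling to the final interfaces and unloading takes at most $2B$. It remains to schedule the dispensing operations.

The *load* of a set $\mathcal T$ of operations is the largest total length of its operations on one mover or one tile. Take $24B$ as the unit of time. Then every set has load at most $1/24$, and every closed route has length at most $1$.

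A *round* is a feasible schedule of some operations in which all movers start and end at home. Rounds can be concatenated. The *timeline* of a mover for $\mathcal T$ follows its closed route and performs its operations in $\mathcal T$ without waiting. Its length is less than $2$. A mover may pause during travel, since this only lengthens a gap between operations.

### 4.2. Short Operations

**Lemma 1.** *The operations of length at most $\nu^{-2}$ can be completed in rounds of total length at most $10$.*

*Proof.* Suppose first that $\nu=k$. Let $y_h\le1$ be the distance a mover travels before its $h$-th such operation. Put this operation into slot $\lfloor ky_h\rfloor+h+\delta$, where $\delta\in\{0,\dots,k-1\}$ is the mover's delay.

Each delay gives a load vector indexed by tiles and slots, with coordinate sum at most $k\cdot k^{-2}=1/k$. Under uniform delays, the mean load of a tile in a slot is at most $1/k$. Fact 3 gives delays for which all these loads are at most $2/k$.

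Let each of the $3k$ slots consist of a travel phase of length $1/k$ and a dispensing phase of length $2/k$. Consecutive operations of a mover lie in distinct slots, at least $k(y_{h+1}-y_h)$ apart, and its first slot number is at least $ky_1$. The travel phases therefore suffice. With the return home, the round takes at most $10$.

Suppose now that $\nu=m$. Delay each timeline by an independent uniform multiple of $m^{-2}$ in $[0,1)$. An operation shares its tile with fewer than $m$ others and overlaps each with probability at most $2m^{-2}$. The expected total length of overlapping operations is thus at most $(m/24)(2/m)=1/12$. Resample until it is at most $1$, and skip these operations. This round takes at most $3$.

In a second round, the movers follow their routes again. Whenever one reaches a skipped operation, all others pause until it is complete. This takes at most $2$. ∎

### 4.3. Squaring the Remaining Load

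Let $N$ be a sufficiently large power of two and put $\lambda=20\log_2N$, so that $e^{-\lambda/3}\le N^{-9}$ and $\lambda^8\le N$. Call $\mathcal T$ an *$N$-band* if all its lengths lie in $(1/N,\lambda^{-8}]$. Each mover and each tile has at most $N$ operations in such a set.

**Lemma 2.** *Let $\mathcal T$ be an $N$-band of load at most $\varepsilon$, where $\lambda^{-2}\le\varepsilon\le1/24$. There is a round of length at most $9$ after which the remaining operations of $\mathcal T$ have load at most $12\varepsilon^2$.*

*Proof.* Put $S=\lambda^5$. Cut each timeline at the multiples of $1/S$, moving any cut inside an operation to the end of that operation. This gives at most $2S$ pieces, each of length at most $2/S$.

Give each mover an independent uniform delay $\delta\in\{0,\dots,S-1\}$, and put its $i$-th piece into slot $i+\delta$. The load of a tile in a slot is a sum of independent terms of size at most $\lambda^{-8}$. Its mean is at most $\varepsilon/S$, and $\varepsilon/S\ge\lambda^{-7}$. By Fact 1, it exceeds $2\varepsilon/S$ with probability at most $N^{-9}$. Each such event shares variables with at most $3SN^2\le3N^3$ events. By Fact 2, we can fix delays for which every tile has load at most $2\varepsilon/S$ in every slot.

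Give each of the $3S$ slots length $3/S$. Start each piece at an independent uniform offset from $\{i/(SN):0\le i<N\}$ within its slot. Skip every operation that overlaps another operation of at least its length on the same tile, whether or not that operation is skipped. The other operations form a feasible round.

Two operations of lengths $\Delta\le\Delta'$ on the same tile and in the same slot overlap with probability at most
$$
\frac{2\Delta'SN+1}{N}\le3S\Delta'.
$$
Hence each operation is skipped with probability at most $3S\cdot2\varepsilon/S=6\varepsilon$.

The skipped load of a mover or tile therefore has mean at most $6\varepsilon^2$. It is a sum over slots of independent terms, each at most $2/S$. By Fact 1, it exceeds $12\varepsilon^2$ with probability at most $e^{-\varepsilon^2S}\le e^{-\lambda}$. Each such event depends on the offsets of at most $N^2$ movers, and each mover affects at most $2N^2$ events. Fact 2 gives offsets that avoid all of them. ∎

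### 4.4. Completing the Schedule

**Lemma 3.** *An $N$-band of load at most $\lambda^{-2}$ can be completed in one round of length at most $18$.*

*Proof.* For an operation of length $\Delta$, let $q$ be the power of two with $\lambda^2\Delta\le q<2\lambda^2\Delta$. Then $1/N<q\le1$, so $q$ takes at most $\lambda$ values. The values $q$ sum to at most $2$ on each mover and each tile.

Replace each operation in the timeline by a stay of length $2q$ at its tile. The timeline now has length at most $5$. Delay it by an independent uniform multiple of $1/N$ in $[0,1)$. Each stay contains an interval $[iq,(i+1)q)$ with integer $i$. Call the first such interval the *cell* of the operation. A given interval is its cell with probability at most $q$.

For a fixed tile and interval, the number of operations with that cell has mean at most $2\le\lambda$. By Fact 1, it exceeds $2\lambda$ with probability at most $N^{-9}$. There are at most $12N$ possible cells in $[0,6)$, so each such event shares variables with at most $12N^3$ events. Fix delays avoiding them by Fact 2.

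At the midpoint of every possible cell of length $q$, pause all timelines for $2q/\lambda$. The movers whose operations have this cell are at the correct tiles. Each tile has at most $2\lambda$ such operations, each of length at most $q/\lambda^2$, and serves them during the pause. Each value of $q$ adds at most $12/\lambda$ to the round, so its length is at most $6+12$. ∎

*Proof of Proposition 1.* Consider an $N$-band. After $i$ applications of Lemma 2, its load is at most $2^{-2^i}/12$. This falls to $\lambda^{-2}$ within $O(\log\log\lambda)$ rounds, after which Lemma 3 applies. An $N$-band therefore takes time $O(\log^{(3)}N)$.

Let $N_1$ be the least power of two that is at least $\nu^2$. Lemma 1 handles lengths up to $1/N_1$. While $N_i$ exceeds a sufficiently large constant $N_0$, let $N_{i+1}$ be the least power of two that is at least $(20\log_2N_i)^8$. The operations with lengths in $(1/N_i,1/N_{i+1}]$ form an $N_i$-band. The first band takes $O(\log^{(3)}\nu)$. There are $O(\log^*\nu)$ further bands, each taking $O(1+\log\log^{(3)}\nu)$. The total is $O(\log^{(3)}\nu)$.

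The remaining operations are longer than $1/N_0$. They form a bipartite graph on movers and tiles with degree at most $N_0$. Partition it into $N_0$ matchings and give each matching a round of length at most $2$. Since $N_1\le2\nu^2$, all steps take expected polynomial time. ∎

## 5. Worst-Case Instances on the Line Layout

**Proposition 2 (Lower bound).** *For every sufficiently large power of two $K$, there is a wave with $m$ orders, $m$ movers and $k\le m$ such that*
$$
\log^{(3)}m\le3K,\qquad \mathrm{LB}\le5m,\qquad \mathrm{OPT}\ge Km/2.
$$
*It uses a line of $2m$ tiles with one interface, $\eta=1$ and integer dispensing times. Each drug has one dispenser, on a tile of its own.*

Given large limits on $k$ and $m$, take the largest power of two $K$ with $3K\le\log^{(3)}\nu$. The resulting wave respects both limits and has $\mathrm{OPT}/\mathrm{LB}\ge\frac1{60}\log^{(3)}\nu$. Together with Proposition 1, this shows that the worst-case ratio for waves is $\Theta(\log^{(3)}\nu)$.

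The idea is that in a short schedule, a typical mover passes a typical location fewer than $K$ times. We give every requested tile $K$ groups of work on different time scales. We then find such a mover that passes one tile while each of its $K$ groups is being served, which is impossible.

### 5.1. Construction

Put
$$
A=2^{4^K},\qquad D=A^4,\qquad r=2^A,\qquad L=r^{D^K},
$$
$$
\Lambda=A^{K^2},\qquad Q=A^{5K^2},\qquad m=QL,\qquad T=KL/2.
$$
All these numbers are powers of two. For large $K$,
$$
r\ge Q^{10},\qquad \log_2m\le A^{4K+2}\le\Lambda/A. \tag{5.1}
$$
In particular, $\log_2\log_2m\le(4K+2)4^K\le8^K$, so $\log^{(3)}m\le3K$.

**Scales.** We call $Q$ time units one *step*. For a *level* $f\in\{0,\dots,D^K\}$, put $w_f=L/r^f$. Each *stage* $a\in\{1,\dots,K\}$ has the set of levels
$$
F_a=\{D^{a-1},\dots,D^a-1\}.
$$
A *type* is a vector $\theta\in F_1\times\dots\times F_K$. There are at most $D^{K^2}=Q/\Lambda$ types.

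**Layout.** Number the tiles $0,\dots,2m-1$ and put the interface on tile $0$. Every other tile holds its own drug. For $x\in\{0,\dots,L-1\}$, *station* $x$ consists of the tiles $2Qx+1,\dots,2Qx+Q$. In each station, designate a distinct tile $(x,\theta)$ for every type $\theta$. Only designated tiles will be requested. Travel between stations $x$ and $x'$ takes at least $|x-x'|$ steps, and travel from the interface to station $x$ takes at least $x$ steps.

**Orders.** For each tile $(x,\theta)$ and stage $a$, put $f=\theta_a$ and create $r^{f+1}/(2K)$ *requests*, each lasting $2w_{f+1}$ steps. Their total length is $L/K$ steps. Assign every request independently to a uniformly random order. The dispensing time of an order at a tile is the total length of its requests there.

Every designated tile has load $L$ steps, that is, $m$ time units.

### 5.2. Sampling Property

A *walk* is a map $\omega:\{0,\dots,T-1\}\to\{0,\dots,L-1\}$ with $\omega(0)=0$ and $|\omega(t+1)-\omega(t)|\le1$. Suppose each order $p$ has a walk $\omega_p$. We use the following terms.

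- A *pair* $(p,x)$ consists of an order and a station. The requests of $p$ at station $x$ *belong* to this pair.
- The *visits* of $(p,x)$ are the points $(x,t)$ with $\omega_p(t)=x$. The pair is *confined* to a set $R$ if all its visits lie in $R$.
- The *density* of a set of pairs is its size divided by $mL$.
- The *windows* of level $f$ partition $\{0,\dots,T-1\}$ into intervals of $w_f$ consecutive integers. A *box* of level $f$ is a set $\{x\}\times W$ with $W$ such a window.

The next lemma says that coarse features of the walks reveal little about who holds the requests. It holds even for walks chosen after the requests are known.

**Lemma 4.** *For large $K$, some assignment of the requests has both of the following properties.*

1. *Every order has positive total dispensing time of at most $2L/\Lambda$ steps.*
2. *Take any walks, type $\theta$, stage $a$, and union $R$ of boxes of level $\theta_a$. Let $\beta$ be the density of the pairs confined to $R$. Then at least a fraction $\beta-2/A$ of the stage-$a$ requests on tiles of type $\theta$ belong to such pairs.*

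*Proof.* The mean dispensing time of an order is at most $(Q/\Lambda)L^2/m=L/\Lambda$ steps, and each request lasts at most $L/r$ steps. By Fact 1, an order exceeds the stated limit with probability at most $e^{-r/(3\Lambda)}$. There are at least $Lr$ requests, so an order receives none with probability at most $e^{-r/Q}$. By (5.1) and a union bound, property 1 fails with probability $o(1)$ as $K\to\infty$.

For property 2, fix $\theta$ and $a$, and put $f=\theta_a$ and $u=w_f/A^2$. Since $w_f\ge r$, the number $u$ is an integer. The *sketch* of a walk lists $\lfloor\omega(t)/u\rfloor$ at the multiples $t$ of $u$. Consecutive entries differ by at most one, so there are at most $3^{T/u}$ sketches.

For a window $W$ of level $f$, let $s_-$ and $s_+$ be the extreme values of $u\lfloor\omega_p(t)/u\rfloor$ over the multiples $t$ of $u$ in $W$. Put
$$
I_p(W)=[s_--u,\ s_++2u].
$$
The stations visited during $W$ form a subinterval of $I_p(W)$. It includes a station below $s_-+u$ and a station at or above $s_+$. Thus it misses at most $4u$ stations of $I_p(W)$.

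Call $(p,x)$ *certified* if $\{x\}\times W\subseteq R$ whenever $x\in I_p(W)$. This depends only on the sketches and $R$. Certified pairs are confined. If a confined pair $(p,x)$ is not certified, then $x$ is a missed station of some $I_p(W)$. The density of such pairs is at most
$$
\frac{4u\,(T/w_f)}{L}=\frac{2K}{A^2}\le\frac1A. \tag{5.2}
$$

Now fix the sketches and $R$. There are $n=Lr^{f+1}/(2K)$ requests under consideration, equally many at each station. The expected fraction belonging to certified pairs equals the density of those pairs. By Hoeffding's inequality, the fraction falls short of this density by more than $1/A$ with probability at most
$$
e^{-2n/A^2}=\exp\!\big(-Lr^{f+1}/(KA^2)\big).
$$
The number of choices for the sketches and $R$ is at most
$$
3^{mT/u}\,2^{LT/w_f}\le\exp\!\big(KQA^2Lr^f\big).
$$
By (5.1), $r\ge2K^2QA^4$, so the product of these two bounds is at most $e^{-L}$. There are at most $KQ$ choices of $(\theta,a)$. A union bound and (5.2) show that property 2 also fails with probability $o(1)$. ∎

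Fix such an assignment. Serving an order from left to right and returning takes at most $4m+2m/\Lambda+2\le5m$ time units. The interface has load $2m$, and every other tile has load at most $m$. Hence $\mathrm{LB}\le5m$.

### 5.3. Choice of Stable Levels

Fix arbitrary walks. Call a pair *light* if it has fewer than $K$ visits. There are $mT=KmL/2$ visits in total, so light pairs have density at least $1/2$.

For the analysis, add $m$ imaginary movers, with $Q$ of them parked at each station throughout. They ensure that every large set of points has substantial probability in the following experiment. Choose uniformly one of the $2m$ movers $j$ and, independently, a time $t\in\{0,\dots,T-1\}$. There are $2mT=KmL$ outcomes. Define three kinds of random variables:

- $X$ is the station of $j$ at time $t$.
- $Z_f$ is the box of level $f$ containing $(X,t)$.
- If $j$ carries an order and $(j,X)$ is light, $Y_a$ is the set of windows of level $D^{a-1}$ in which this pair has a visit. Otherwise $Y_a=\bot$.

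**Lemma 5.** *For each stage $a$, there is a level $f\in F_a$ such that every event $E$ determined by $(X,Y_a)$ satisfies*
$$
\mathbb E\,\big|\Pr(E\mid Z_{f+1})-\Pr(E\mid Z_f)\big|\le1/A. \tag{5.3}
$$

*Proof.* There are $Kr^{D^{a-1}}/2$ windows of level $D^{a-1}$, and $Y_a$ lists fewer than $K$ of them. It therefore has at most $(Kr^{D^{a-1}})^K$ values. Its entropy, in natural units, satisfies $H(Y_a)\le KAD^{a-1}$.

Since $Z_{f+1}$ determines $Z_f$, the differences $H(Y_a\mid Z_f)-H(Y_a\mid Z_{f+1})$ are nonnegative. Their sum over $f\in F_a$ is at most $H(Y_a)$. As $|F_a|=D^{a-1}(D-1)$, one of them is at most $KA/(D-1)\le A^{-2}$.

This difference is the expected relative entropy of the law of $Y_a$ given $Z_{f+1}$ with respect to its law given $Z_f$. By Pinsker's and Jensen's inequalities, the expected total variation distance between these laws is at most $1/A$. Both boxes determine $X$, so (5.3) follows. ∎

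### 5.4. Bound on the Makespan

*Proof of Proposition 2.* It remains to show that $\mathrm{OPT}\ge QT=Km/2$. Suppose that a schedule takes fewer than $T$ steps.

Split its dispensing operations into their requests, measure time in steps, and round all start times down. The request lengths and the lower bounds on travel from Section 5.1 are integers, so rounding preserves the corresponding constraints. A request of length $\ell$ starting at time $s$ in station $x$ *occupies* the points $(x,s),\dots,(x,s+\ell-1)$. Requests on the same tile occupy disjoint sets. Moreover, each order has a walk for which all points occupied by its requests are visits.

Apply Lemma 5 to these walks. Let $\theta_a$ be the level obtained for stage $a$. From now on, we consider only the tiles of type $\theta=(\theta_1,\dots,\theta_K)$.

Let $G_a$ be the union of the boxes of level $\theta_a+1$ that are fully occupied by a stage-$a$ request on these tiles. Each station has just one tile of type $\theta$, so $G_1,\dots,G_K$ are pairwise disjoint. Let $U_a$ be the set of light pairs with a visit in each of $G_1,\dots,G_a$. A light pair has fewer than $K$ visits, and therefore
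$$
U_K=\emptyset. \tag{5.4}
$$

Define $\varepsilon_0=1/2$ and $\varepsilon_a=\varepsilon_{a-1}^2/(32K^3)$. For large $K$ and all $a\le K$,
$$
\varepsilon_a=32K^3(64K^3)^{-2^a}\ge8/A.
$$
We prove by induction that $U_a$ has density at least $\varepsilon_a$, contradicting (5.4). The claim holds for $U_0$, the set of all light pairs.

Assume the claim for $a-1$, and write $\varepsilon=\varepsilon_{a-1}$ and $f=\theta_a$. Let $E$ be the event that $j$ carries an order and $(j,X)\in U_{a-1}$. For $b<a$ we have $\theta_b+1\le D^{a-1}$, so $G_b$ is a union of boxes of level $D^{a-1}$. Hence $E$ is determined by $(X,Y_a)$, and (5.3) applies.

Let $R$ be the union of the boxes $z$ of level $f$ with
$$
\Pr(E\mid Z_f=z)\ge\frac{\varepsilon}{2K}. \tag{5.5}
$$
At most $\frac{\varepsilon}{2K}\cdot KmL=\varepsilon mL/2$ outcomes in $E$ have $(X,t)\notin R$. Each pair in $U_{a-1}$ that is not confined to $R$ supplies at least one such outcome. The pairs confined to $R$ therefore have density at least $\varepsilon/2$.

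By Lemma 4, at least a fraction $\varepsilon/2-2/A\ge\varepsilon/4$ of the stage-$a$ requests belong to confined pairs. These requests occupy only points of $R$. Each has length $2w_{f+1}$, so it fully occupies a box of level $f+1$ of half its length. The stage-$a$ requests have total length $L^2/K$, which gives
$$
|G_a\cap R|\ge\frac{\varepsilon L^2}{8K}.
$$

Let $G$ be the event $(X,t)\in G_a\cap R$. The imaginary movers alone give
$$
\Pr(G)\ge\frac{Q\,|G_a\cap R|}{KmL}\ge\frac{\varepsilon}{8K^2}.
$$
The event $G$ is determined by $Z_{f+1}$. By (5.3) and (5.5),
$$
\begin{aligned}
\Pr(E\cap G)&=\mathbb E\big[\mathbf 1_G\Pr(E\mid Z_{f+1})\big]\\
&\ge\mathbb E\big[\mathbf 1_G\Pr(E\mid Z_f)\big]-\frac1A\\
&\ge\frac{\varepsilon^2}{16K^3}-\frac1A\ \ge\ \varepsilon_a.
\end{aligned}
$$
Thus $E\cap G$ contains at least $\varepsilon_aKmL$ outcomes. Each is a visit of a pair in $U_a$, and each such pair has fewer than $K$ visits. Hence $|U_a|\ge\varepsilon_amL$, which completes the induction. ∎

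## 6. Consequences

### 6.1. Approximation of the Routing Open Shop

**Proposition 3 (Routing open shop).** *For $m$ machines and $n$ jobs, a schedule of makespan $O(\bar R\log^{(3)}\min\{m,n\})$ can be computed in expected polynomial time. The supremum of $\mathrm{OPT}/\bar R$ over instances with at most $m$ machines is $\Theta(\log^{(3)}m)$, even when the network is a path.*

*Proof.* Give every machine the same tour of length at most $\frac32\mathrm{TSP}$ (Christofides, 1976). With $\eta=0$, these plans satisfy $B(\pi)\le\frac32\bar R$. Apply Proposition 1, and perform the zero-length operations on one additional tour.

For the lower bound, take the wave of Proposition 2. Make its designated tiles the jobs and its interface the depot. Then $\bar R\le\max\{2m/\Lambda+4m,\ m+4m\}=5m$. Section 5.4 does not use the cartridge operations, so the optimum is still at least $Km/2$. ∎

### 6.2. Effect of Preemption

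The problem statement of Korladinov et al. allows dispensing to be interrupted, whereas their scheduling model executes each operation in one interval. Let $\mathrm{OPT}_{\mathrm{pmtn}}$ be the optimum when a dispensing operation may release its tile and later resume at the same dispenser.

**Proposition 4 (Cost of forbidding preemption).** *Over waves with at most $m$ movers and at most $k$ drugs per order, the supremum of $\mathrm{OPT}/\mathrm{OPT}_{\mathrm{pmtn}}$ is $\Theta(\log^{(3)}\nu)$.*

*Proof.* A preemptive schedule gives plans by listing each order's dispensers in the sequence of their first use. By the triangle inequality, $\mathrm{LB}\le\mathrm{OPT}_{\mathrm{pmtn}}$, so Proposition 1 gives the upper bound. For the lower bound, we show that the wave of Proposition 2 has $\mathrm{OPT}_{\mathrm{pmtn}}\le18m$.

Load the cartridges in $m$ time units, and divide the subsequent time into frames of $2\Lambda$ units. In one frame, a mover either advances at most $\Lambda$ tiles to the right or receives one unit of dispensing. By Lemma 4, an order needs at most $2m/\Lambda$ dispensing frames and has at most that many stops. It therefore needs at most $4m/\Lambda$ travel frames.

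Delay each order by an independent uniform number of frames in $\{0,\dots,m/\Lambda-1\}$. A dispensing tile has load at most $m$, so the mean number of movers requesting it in a given frame is at most $\Lambda$. By Fact 1, this number exceeds $2\Lambda$ with probability at most $e^{-\Lambda/3}$. There are at most $14m^2$ combinations of a tile and a frame. By (5.1), some choice of delays lets every tile serve all its movers in every frame.

The at most $7m/\Lambda$ frames take at most $14m$ time units. Returning takes at most $2m$, and unloading takes $m$. ∎

Consequently, no lower bound that is also valid for preemptive schedules can always be within a constant factor of $\mathrm{OPT}$.

### 6.3. Larger Order Sets

**Proposition 5 (Batching).** *Consider one interface and any number of orders. Let $\pi$ be given plans whose longest and shortest durations have ratio at most $\rho$. A schedule of makespan $O\big(B(\pi)(1+\log\rho)\log^{(3)}\nu\big)$ can be computed in expected polynomial time.*

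*Proof.* Put $B=B(\pi)$. Partition the orders into at most $1+\log_2\rho$ classes, each with durations in $(d/2,d]$ for some $d\le B$. Such a class has at most $2mB/d$ orders. We distribute them among $q=\lceil B/d\rceil$ batches.

Represent the assignment of an order to batch $b$ by a vector. It has entry $1$ in a coordinate counting the orders of $b$. For each tile, it has the order's time on that tile, divided by $d$, in a coordinate for that tile and $b$. The coordinate sum is at most $2$.

Fact 3 gives batches with at most $2m+2$ orders and tile loads at most $3d$. Each batch splits into at most four waves, and each wave takes $O(d\log^{(3)}\nu)$ by Proposition 1. All waves start and end at the same interface, so they can be concatenated. Since $qd\le2B$, each class takes $O(B\log^{(3)}\nu)$. ∎

## 7. Conclusion

This work determines the worst-case accuracy of route and load bounds when each order has its own mover. Adding tile loads to the bound of Korladinov et al. brings it within $O(\log\log\log\min\{k,m\})$ of the optimum, and instances on a line show that this order is exact. The same analysis determines the order of the gap for the standard lower bound of the routing open shop.

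The worst-case instances are far larger than any production system, and we have not optimized the constants. The results are therefore consistent with the moderate gaps observed for orders of three to eight drugs.

Two questions remain open. First, we do not prove hardness of approximation. A constant-factor algorithm for the routing open shop may still exist, but its guarantee cannot be relative to the standard lower bound or the preemptive optimum. Second, we do not know the optimal dependence on $\rho$ when there are more orders than movers.
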